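# RANK ONE ISOSPECTRAL FLOWS, INTERIOR POINT FLOWS AND PRODUCTS OF SIMPLICES

Claude

*Autonomous unpublished manuscript*

## Abstract

On the standard simplex, the rank one case of Brockett's flow $\dot H=[H,[H,N]]$ projects onto Faybusovich's interior point flow. We ask where else this happens. Consider a bounded feasible set with arbitrary real data, and a cost vector outside an explicit countable union of hyperplanes. We show that if a single interior trajectory of Faybusovich's flow is meromorphic in complex time, then the constraints are those of a product of dilated standard simplices, up to constant and proportional variables. We then admit arbitrary positive continuous diagonal scalings, each depending on one slack variable. Brockett's flow on the vertices of a polytope, started at a rank one projection with positive diagonal, projects onto such a flow for all costs if and only if the polytope is affinely a product of simplices and the initial diagonal factorises.

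## 1. Introduction

Linear programming problems can be solved by differential equations of two rather different kinds. Brockett [5] uses the isospectral flow

$$\dot H=[H,[H,N]] \tag{1.1}$$

on symmetric matrices of rank one, with one row for each vertex of the feasible set. Faybusovich [8] works directly on the feasible set $\{x\ge 0,\ Ax=b\}$, with the flow

$$\dot x=\bigl(I-DA^T(ADA^T)^{-1}A\bigr)Dc,\qquad D=\operatorname{diag}(x_1,\dots,x_n). \tag{1.2}$$

The first equation has a closed form solution but needs a list of all vertices. The second needs only the constraints.

Helmke [10] projected the solutions of (1.1) into the feasible set and found that on the standard simplex they solve (1.2), up to a constant change of speed. He obtained a similar interior point flow on the stochastic matrices. Where the two flows agree one has the advantages of both, so it is natural to ask for the other linear programs on which they do.

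We answer this in two forms, always for bounded feasible sets. First we keep (1.2) and forget everything about (1.1) except that its rank one solutions are meromorphic in $t$. One meromorphic interior trajectory, for one cost vector outside a countable union of hyperplanes, already forces the constraints to be those of a product of dilated standard simplices. Here constant variables are discarded and proportional ones are merged. For integer data we also identify the number of branches of every interior trajectory with such a cost vector.

Secondly we keep Brockett's rank one flow on the vertices, with positive initial diagonal, and replace $D$ by $\operatorname{diag}(\varphi_i(x_i))$, with arbitrary positive continuous $\varphi_i$. This class contains the affine scaling flow [3] and the Hessian flows of separable barrier functions [1]. Agreement for all costs again forces a product of simplices, now up to affine equivalence.

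The closest earlier work comes from toric geometry. Clarke and Cox [6] compare two moment maps of a lattice polytope. In our language they ask when the two flows agree identically, if the constraints are the primitive facet inequalities and (1.1) has a row for every lattice point. They conjecture that only products of dilated standard simplices occur, and deduce the planar case from [9]. Winter and Baumbach [16] have recently proved that only products of simplices have polynomial barycentric coordinates. Together with [6, Theorem 4.4], this gives the conjectured affine type in all dimensions.

Those results start from polynomial identities on the whole polytope. We start from a single transcendental curve, or from unknown continuous functions, and we allow irrational data and redundant constraints. Much of the work lies in showing that an algebraic structure is present at all. Positive results of a related kind are known in online learning, for the cube [13] and, with a wider class of regularisers, for path polytopes [7].

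Section 2 describes the two flows and gives a criterion for products of simplices. Meromorphic trajectories are treated in Section 3 (Theorem 3.3), and general scalings in Section 4 (Theorem 4.3). Section 5 contains examples which mark the limits of both theorems.

## 2. Two flows on a polytope

Let

$$P=\{u\in\mathbb R^d\mid \ell_i(u)\ge0,\ i=1,\dots,n\},\qquad \ell_i(u)=\ell_i(0)+\nu_i\cdot u,$$

be bounded, with nonempty interior on which all $\ell_i$ are positive. Redundant inequalities are permitted. The slack variables $x_i=\ell_i(u)$ identify $P$ with a set $\{x\ge0,\ Ax=b\}$. Every bounded set of that form which has positive dimension and contains a positive vector arises in this way. The task is to maximise $c\cdot u$, where from now on $c\in\mathbb R^d$.

Equation (1.2) is the gradient flow of the cost for the metric $\sum dx_i^2/x_i$; see [10, Section 3]. In the coordinates $u$ it reads

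$$\Bigl(\sum_i\frac{\nu_i\nu_i^T}{\ell_i(u)}\Bigr)\dot u=c,\qquad\text{that is,}\qquad \frac d{dt}\sum_i\nu_i\log \ell_i(u)=c. \tag{2.1}$$

A constant $\ell_i$ contributes nothing to (2.1), and proportional $\ell_i$ contribute the same as their sum. We may therefore assume that the constraints are *reduced*, meaning nonconstant and pairwise nonproportional.

Reduced constraints form a *standard product* if the indices split into blocks $I_1,\dots,I_k$ such that $Ax=b$ is equivalent to

$$\sum_{i\in I_j}x_i=b_j,\qquad j=1,\dots,k, \tag{2.2}$$

for some numbers $b_j>0$.

For diagonal $N$ and a rank one orthogonal projection $H(0)$, the solution of (1.1) is

$$H(t)=\frac{e^{tN}H(0)e^{tN}}{\operatorname{tr}\bigl(e^{tN}H(0)e^{tN}\bigr)}. \tag{2.3}$$

Its entries are quotients of *exponential sums*, that is, of finite sums $\sum a_\lambda e^{\lambda t}$.

Let $v_1,\dots,v_m$ be distinct points with convex hull $P$. Put $N=\frac12\operatorname{diag}(c\cdot v_k)$ and suppose that all $w_k=H_{kk}(0)$ are positive. The *projected solution* $u=\sum H_{kk}v_k$ is then

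$$u(t)=\nabla\psi(tc),\qquad \psi=\log Z,\qquad Z(\theta)=\sum_k w_ke^{\theta\cdot v_k}. \tag{2.4}$$

Both main proofs end with the following criterion.

**LEMMA 2.1.** *Suppose that along every edge of $P$ exactly one of the reduced constraints increases, exactly one decreases, and the two rates have the same absolute value. Then the constraints form a standard product.*

**PROOF.** At a vertex $v$ choose linearly independent edge vectors $e_1,\dots,e_d$, scaled so that the rates are $\pm1$. At least $d$ constraints vanish at $v$. Each of them decreases along no $e_j$ and increases along at least one. Since only one constraint increases along each $e_j$, there are exactly $d$ of them, and we may number them so that $\nu_i\cdot e_j=\delta_{ij}$ for $i,j\le d$.

For $i>d$ we then have $\nu_i\cdot e_j\in\{0,-1\}$, and for each $j$ the value $-1$ occurs exactly once. Hence $x_i=\ell_i(v)-\sum_{j\in J_i}x_j$ for $i>d$, where the sets $J_i$ partition $\{1,\dots,d\}$. This is (2.2). ∎

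## 3. Meromorphic trajectories

Let $\Lambda\subset\mathbb R^d$ be the additive group generated by the normals $\nu_i$ of the reduced constraints. It spans $\mathbb R^d$ but need not be discrete. We call $c$ *generic* if it lies in no proper subspace spanned by elements of $\Lambda$. This excludes countably many hyperplanes. When $\Lambda=\mathbb Z^d$, it says that $c_1,\dots,c_d$ are linearly independent over $\mathbb Q$.

Write $\mathcal M$ for the field of meromorphic functions on $\mathbb C$. We use Borel's theorem [4]: *if $g_1,\dots,g_k$ are entire and no difference $g_i-g_j$ with $i\ne j$ is constant, then $e^{g_1},\dots,e^{g_k}$ are linearly independent over $\mathbb C$.* We also need a special case of a theorem of Ritt [14], for which we include a proof.

**LEMMA 3.1.** *Let $c_1,\dots,c_d\in\mathbb R$ be linearly independent over $\mathbb Q$. If $f\in\mathcal M$ is algebraic over $\mathbb C(e^{c_1t},\dots,e^{c_dt})$, then $f\in\mathbb C(e^{c_1t/k},\dots,e^{c_dt/k})$ for some integer $k\geq 1$.*

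**PROOF.** The functions $z_j=e^{c_jt}$ are algebraically independent. After multiplying $f$ by a polynomial in $z$, we may assume that its minimal polynomial $F$ is monic with coefficients in $\mathbb C[z]$. Then $f$ is entire and $|f(t)|\le Ce^{B|\operatorname{Re}t|}$ for some $B,C$.

Among the exponents $\alpha$ occurring in the discriminant of $F$, a unique one, $\alpha_0$, maximises $c\cdot\alpha$. Choose independent integer vectors $\gamma_1,\dots,\gamma_d$ with $c=\sum\mu_i\gamma_i$ and all $\mu_i>0$. Take their directions so close to that of $c$ that $\gamma_i\cdot(\alpha_0-\alpha)>0$ for all the other exponents $\alpha$. Substitute $z_j=\prod_i s_i^{-\gamma_{ij}}$. The discriminant becomes a monomial times a polynomial which is nonzero at $s=0$.

The roots of $F$ thus form a finite unramified covering of a set $\{0<|s_i|<\varepsilon\}$. For some $k$ they are single valued functions of the $s_i^{1/k}$. They are bounded by a monomial, so they are convergent Laurent series in the $s_i^{1/k}$ with exponents bounded below.

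Putting $s_i=e^{-\mu_it}$ gives an absolutely convergent expansion $f(t)=\sum a_\lambda e^{\lambda t}$ for large $\operatorname{Re}t$. The $\lambda$ lie in $\sum\mathbb Qc_j$, and only finitely many exceed any given number. For large $\sigma$,

$$a_\lambda=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Tf(\sigma+i\tau)e^{-\lambda(\sigma+i\tau)}\,d\tau .$$

By Cauchy's theorem and the bound on $f$, the limit is the same for all real $\sigma$. Letting $\sigma\to-\infty$ shows that $a_\lambda=0$ for $\lambda<-B$. The expansion is therefore finite. ∎

Suppose for the moment that $\Lambda$ is a lattice, as it is for integer normals, and choose coordinates with $\Lambda=\mathbb Z^d$. Put

$$z_j(u)=\prod_i\ell_i(u)^{\nu_{ij}},\qquad K=\mathbb C(z_1,\dots,z_d)\subset L=\mathbb C(u_1,\dots,u_d).$$

The Jacobian of $\log z$ is the positive definite matrix in (2.1), so $\delta=[L:K]$ is finite. For generic $b$ this degree is studied in [15]. By the *number of branches* of a trajectory we mean the degree over $\mathcal M$ of the field generated by the germs $u_j(t)$ at $t=0$.

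**PROPOSITION 3.2.** *Let $\Lambda=\mathbb Z^d$.*

(a) *If $c$ is generic, every interior trajectory of (2.1) has exactly $\delta$ branches.*

(b) *If $e\in\mathbb Z^d$ is a primitive vector parallel to an edge of $P$, and $k_i=\nu_i\cdot e$, then*

$$\delta\ \ge\ \max\Bigl(\sum_{k_i>0}k_i,\ \sum_{k_i<0}|k_i|\Bigr). \tag{3.1}$$

**PROOF.** (a) By (2.1), $z_j(u(t))=z_j(u(0))e^{c_jt}$. These functions are algebraically independent, hence so are the $u_j(t)$. Substitution of $u(t)$ therefore embeds $L$ in the field of meromorphic germs at $0$, and carries $K$ into $\mathcal M$.

Let $f$ generate $L$ over $K$. Its minimal polynomial over $\mathcal M$ divides that over $K$, so its coefficients are algebraic over $K$. By Lemma 3.1 they lie in some $K_k=\mathbb C(z_1^{1/k},\dots,z_d^{1/k})\subset\mathcal M$. As $K_k/K$ is Galois, the number of branches is

$$[LK_k:K_k]=[L:L\cap K_k].$$

By Kummer theory, $L\cap K_k$ is generated over $K$ by monomials $z^\alpha$ with $\alpha\in k^{-1}\mathbb Z^d$. If $z^\alpha\in L$, then $\prod\ell_i^{k\nu_i\cdot\alpha}$ is a $k$th power in $L$. The $\ell_i$ are distinct irreducible polynomials, so every $\nu_i\cdot\alpha$ is an integer. Since the $\nu_i$ generate $\mathbb Z^d$, we get $\alpha\in\mathbb Z^d$. Thus $L\cap K_k=K$.

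(b) After a unimodular change of coordinates and a translation, $u=(\tau,y)\in\mathbb R\times\mathbb R^{d-1}$, the edge lies on $y=0$, and $e=(1,0)$. For $0\ne f\in L$ write $f(\tau,\varepsilon y)=\varepsilon^{q}(\tilde f+O(\varepsilon))$ with $\tilde f\neq0$, and call $q$ the order of $f$. Let $I$ index the constraints which vanish on the edge. Then $\tilde\ell_i=\ell_i$ and $k_i=0$ for $i\in I$, while $\tilde\ell_i=\ell_i(\tau,0)$ otherwise. In particular

$$\tilde z_1=r(\tau):=\prod_{i\notin I}\ell_i(\tau,0)^{k_i}.$$

The factors with $k_i>0$ vanish to the left of the open edge, and those with $k_i<0$ to its right. Nothing cancels, so the degree $\kappa$ of $r$ is the right side of (3.1).

The Jacobian of $(\log\tilde z_2,\dots,\log\tilde z_d)$ with respect to $y$ is $\sum_{i\in I}\nu_i\nu_i^T/\ell_i$, restricted to the $y$-space. The $\nu_i$ with $i\in I$ span that space, so this matrix is positive definite inside $P$. Hence $\tilde z_2,\dots,\tilde z_d$ are algebraically independent over $\mathbb C(\tau)$.

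Suppose there were a nontrivial relation $\sum_{0\le j<\kappa}\sum_\alpha a_{j\alpha}\tau^jz^\alpha=0$. Its terms of least order give a nontrivial relation with $\tilde z$ in place of $z$. Sorting by the powers of $\tilde z_2,\dots,\tilde z_d$, we obtain a linear dependence of $1,\tau,\dots,\tau^{\kappa-1}$ over $\mathbb C(r)$. This contradicts $[\mathbb C(\tau):\mathbb C(r)]=\kappa$. So $\delta\ge\kappa$. ∎

We now return to arbitrary real data.

**THEOREM 3.3.** *For reduced constraints defining a bounded polytope $P$, the following are equivalent.*

(a) *The constraints form a standard product.*

(b) *For every $c$, every interior trajectory of (2.1) is a linear image of a solution (2.3), of some size and for some diagonal $N$.*

(c) *For some generic $c$, some interior trajectory of (2.1) extends meromorphically to $\mathbb C$.*

*If $d\ge2$, they are also equivalent to:*

(d) *For some generic $c$, some arc of an interior trajectory is traced, at any speed, by a nonconstant curve whose coordinates are quotients of exponential sums.*

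**PROOF.** Assume (a) and write $c=\sum\bar c_i\nu_i$. The solution of (2.1) is

$$x_i(t)=\frac{b_j\,x_i(0)e^{t\bar c_i}}{\sum_{l\in I_j}x_l(0)e^{t\bar c_l}},\qquad i\in I_j. \tag{3.2}$$

Index the rows of $H$ by the tuples $(i_1,\dots,i_k)\in I_1\times\dots\times I_k$. Give $H(0)$ the diagonal entries $\prod_j (x_{i_j}(0)/b_j)$, and $N$ the entries $\frac12\sum_j\bar c_{i_j}$. Then $x_i(t)/b_j$ is the sum of the diagonal entries of $H(t)$ whose tuple contains $i$. This proves (b), and (b) implies (c) and (d).

For the converses, let $\omega_1,\dots,\omega_r$ be a basis of the free abelian group $\Lambda$. Write $\nu_i=\sum_jm_{ij}\omega_j$ and $z_j=\prod_i\ell_i^{m_{ij}}$, so that

$$\sum_i\nu_i\log\ell_i=\sum_j\omega_j\log z_j .$$

The integer matrix $(m_{ij})$ has rank $r$ and the constraints are reduced. Hence no monomial $z^\alpha$ with $0\ne\alpha\in\mathbb Z^r$ is constant.

Let $u(t)$ be a curve as in (c) or (d), and put $f_j(t)=z_j(u(t))\in\mathcal M$. Then

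$$\sum_j\omega_j\,\dot f_j/f_j=\gamma(t)\,c \tag{3.3}$$

with $\gamma\in\mathcal M$, and $\gamma=1$ in case (c). The residue of the left side at any point is $\sum_j\omega_j\operatorname{ord}f_j\in\Lambda$. In case (c) it is zero. In case (d) it is a multiple of $c$, and so is zero because $c$ is generic and $d\ge2$. The $\omega_j$ are independent over $\mathbb Z$, so the $f_j$ have neither zeros nor poles. Thus $f_j=e^{g_j}$ with $g_j$ entire.

In case (d) the $f_j$ have order of growth at most one. By Hadamard's factorisation theorem the $g_j$ are affine, so $\gamma$ is a nonzero constant. Rescaling time shows that (d) implies (c).

Now assume (c). Renumber so that $\dot g_1,\dots,\dot g_s$ is a basis of the $\mathbb Q$-span of all the $\dot g_j$. Then (3.3) becomes $c=\sum_{j\le s}\tilde\omega_j\dot g_j(t)$ with $\tilde\omega_j\in\mathbb Q\Lambda$. Evaluating at $t=0$ and using genericity gives $s\ge d$.

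By Borel's theorem, distinct monomials in $f_1,\dots,f_s$ are linearly independent, so $f_1,\dots,f_s$ are algebraically independent. They lie in $\mathbb C(u_1(t),\dots,u_d(t))$. Hence $s=d$, and the $u_j(t)$ are algebraically independent.

If $r>d$, some $z^\alpha$ with $\alpha\ne0$ would be constant along $u(t)$, and therefore constant identically. This was excluded above. So $r=d$ and $\Lambda$ is a lattice.

Proposition 3.2(a) now gives $\delta=1$. As $P$ is bounded, both sums in (3.1) are positive integers, so both equal $1$ for every edge. Lemma 2.1 yields (a). ∎

**REMARKS.** (a) Condition (d) covers all rational images of (2.3), with arbitrary changes of time. It also covers solutions of (1.1) for which $H(0)$ is an orthogonal projection of any rank, since $H(t)$ is then the orthogonal projection onto the range of $e^{tN}H(0)$.

(b) The stochastic matrices form a standard product. The doubly stochastic $n\times n$ matrices, $n\ge3$, do not. The edge joining the identity to an $n$-cycle shows that each of their interior trajectories with generic cost has at least $n$ branches.

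(c) The answer depends on the constraints, and not only on the shape of $P$. The segment $x_1+2x_2=1$, $x\ge0$, has $\delta=2$.

(d) Strict linear precision in the sense of [6] is the identity $u=\nabla\psi(\sum\nu_i\log\ell_i(u))$, for the primitive facet inequalities and all lattice points of $P$. It makes every trajectory of (2.1) meromorphic, and so is a special case of condition (c).

## 4. Diagonally scaled flows

Choose any system of constraints for $P$ as in Section 2, and any continuous functions $\varphi_i:(0,\infty)\to(0,\infty)$. Replacing $D$ in (1.2) by $\operatorname{diag}(\varphi_i(x_i))$ gives the *diagonally scaled flow*

$$\Bigl(\sum_i\frac{\nu_i\nu_i^T}{\varphi_i(\ell_i(u))}\Bigr)\dot u=c. \tag{4.1}$$

We say that the points $v_k$ with weights $w_k>0$ *induce* (4.1) if the projected solution (2.4) solves (4.1) for every $c$. Only one initial matrix $H(0)$ is involved.

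Consider the function

$$G(u)=\min\Bigl\{\sum_kp_k\log\frac{p_k}{w_k}\Bigm| p_k\ge0,\ \sum p_k=1,\ \sum p_kv_k=u\Bigr\}. \tag{4.2}$$

We recall some standard facts on exponential families [2]. The function $G$ is continuous on $P$ and analytic in its interior. The map $\nabla\psi$ is a diffeomorphism of $\mathbb R^d$ onto that interior, with inverse $\nabla G$. At $u=\nabla\psi(\theta)$ the minimiser is $p_k=w_ke^{\theta\cdot v_k}/Z$, and the Hessian of $\psi$ is the covariance matrix of this distribution on the $v_k$.

If $h_i''=1/\varphi_i$, then (4.1) says that the gradient of $\sum h_i\circ\ell_i$ moves with constant velocity $c$. If (4.1) is induced, this gradient at $\nabla\psi(\theta)$ is therefore $\theta$ plus a constant. So $G-\sum h_i\circ\ell_i$ is affine. Collecting terms, we obtain

$$G(u)=\sum_jh_j(\lambda_j(u)), \tag{4.3}$$

a finite sum with convex $h_j$ and pairwise nonproportional linear forms $\lambda_j$. We then call $G$ *separable*.

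Each $h_j$ is convex on a bounded interval, so it is bounded below. Since $G$ is bounded, each is also bounded above. The $h_j$ thus extend continuously to the closed intervals $\lambda_j(P)$, and (4.3) holds on all of $P$. By (4.2), the restriction of $G$ to a face is the corresponding function for the points on that face. Separability therefore passes to faces.

For each facet $F$, let $\ell_F\ge0$ be the affine function vanishing on $F$ whose least positive value on the points $v_k$ is $1$.

**PROPOSITION 4.1.** *Suppose that $G$ is separable. Then $P$ is simple. Moreover, if an edge leaves a facet $F$ at a vertex $v$, and $v+e$ is the next of the points $v_k$ along this edge, then $\ell_F(v+e)=1$.*

**PROOF.** Let $u$ lie in the relative interior of $F$, and let $a$ be a vector with $\ell_F(u+ta)=t$. We first show that

$$G(u+ta)=G(u)+t\log t+O(t),\qquad t\downarrow0. \tag{4.4}$$

Take any distribution $p$ with barycentre $u+ta$. Its mass $\mu$ outside $F$ is at most $t$, and its normalised part on $F$ has barycentre $u'=u+O(t)$. With $W=\sum w_k$, the log-sum inequality gives

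$$\sum p_k\log\frac{p_k}{w_k}\ \ge\ \mu\log\frac\mu W+(1-\mu)\bigl(G(u')+\log(1-\mu)\bigr).$$

The restriction of $G$ to $F$ is Lipschitz near $u$, and $\mu\log\mu\ge t\log t$ for small $t$. This gives the lower bound in (4.4). For the upper bound, put mass $t$ on a point with $\ell_F(v_k)=1$ and distribute the rest optimally on $F$.

If $\lambda_j$ is not constant on $F$, then $\lambda_j(u)$ is interior to $\lambda_j(P)$, and the $j$th summand of (4.3) changes by $O(t)$. So exactly one summand is a function $h_F$ of $\ell_F$, and

$$h_F(t)-h_F(0)=t\log t+O(t).$$

Now apply (4.4) to the edge, regarded as a one-dimensional polytope. It gives $G(v+te)-G(v)=t\log t+O(t)$. In (4.3), the facets through $v$ belong to different summands. Together they contribute $\sigma t\log t+O(t)$, where $\sigma=\sum_{F\ni v}\ell_F(v+e)$. By convexity, the increment of every other summand is bounded above by a constant times $t$. Since $t\log t<0$, we conclude that $\sigma\le1$.

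Each nonzero term of $\sigma$ is at least $1$, and there is such a term. So the edge leaves exactly one facet $F$ through $v$, and $\ell_F(v+e)=1$. Finally, take $d$ independent edges at $v$. Every facet through $v$ is left by one of them, so there are only $d$ such facets. ∎

The main step is the planar case.

**PROPOSITION 4.2.** *Let the $v_k$ be the vertices of a polygon, and suppose that $G$ is separable. Then the polygon is a triangle or a parallelogram. In the second case the two products of weights at opposite vertices are equal.*

**PROOF.** Assume the polygon is not a triangle. Choose coordinates $(x,y)$ in which a vertex and its neighbours are $(0,0)$, $(1,0)$ and $(0,1)$. By Proposition 4.1, both coordinates of every other vertex are at least $1$, and the second neighbour of $(1,0)$ has the form $(a,1)$.

Let $(\theta,\eta)=\nabla G$, $z=e^\theta$ and $\zeta=e^\eta$. Grouping the vertices by their height $\beta$, write $Z=\sum_\beta Z_\beta\,\zeta^\beta$, where

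$$Z_0=w_{00}+w_{10}z,\qquad Z_1=w_{01}+w_{a1}z^a .$$

We write (4.3) as

$$G=h_0(y)+\sum_{j=1}^Mh_j(x+\alpha_jy),$$

with distinct real $\alpha_j$ and possibly $h_0=0$.

*Step 1: continuation across the edge.* We use a standard device for ridge functions [12]. Differentiate $G$, as a distribution, once along the level lines of each summand other than the $j$th. The result is a nonzero multiple of $h_j^{(M)}(x+\alpha_jy)$. So $h_j$ is analytic in the interior of its interval, which for $j\ge1$ contains $(0,1)$.

It follows that $\theta=G_x$ extends analytically across the open edge $y=0$. On that edge (4.2) gives

$$z=\frac{w_{00}\,x}{w_{10}(1-x)}. \tag{4.5}$$

By the implicit function theorem, $x$ is an analytic function of $(\theta,y)$ near $(\theta_0,0)$, for every real $\theta_0$.

*Step 2: the vertices are integer points.* Put

$$s=\zeta Z_1/Z_0,\qquad R_\beta(\theta)=Z_\beta Z_0^{\beta-1}Z_1^{-\beta},\qquad E=\sum_\beta R_\beta s^\beta .$$

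Then $Z=Z_0E$ and $R_0=R_1=1$. With primes denoting $d/d\theta$, the equation $(x,y)=\nabla\psi$ becomes

$$y=\frac1E\sum_\beta\beta R_\beta s^\beta,\qquad x=\frac{Z_0'}{Z_0}+y\Bigl(\log\frac{Z_1}{Z_0}\Bigr)'+\frac1E\sum_{\beta>1}R_\beta's^\beta . \tag{4.6}$$

Suppose that some height is not an integer, and let $\beta>1$ be the least such height. Fix $\theta$. The first equation gives $s=\sigma(y)+O(y^\beta)$, where $\sigma(y)=y+O(y^2)$ is analytic. The last term of the second equation is an analytic function of $s$ which is $O(s^2)$, plus $R_\beta's^\beta+o(s^\beta)$. Hence

$$x=(\text{an analytic function of }y)+R'_\beta(\theta)\,y^\beta+o(y^\beta).$$

Step 1 forces $R_\beta'(\theta)=0$ for all $\theta$, so $R_\beta$ is a positive constant. But as $\theta\to-\infty$ we have $Z_0\to w_{00}$, $Z_1\to w_{01}$ and $Z_\beta\to0$, a contradiction.

All heights are therefore integers, and by symmetry so are all abscissae. Thus $Z$ is a polynomial in $z,\zeta$, and the map $(z,\zeta)\mapsto(x,y)$ is rational. Consequently $z$, $\zeta$ and $Z$ are algebraic functions of $(x,y)$.

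*Step 3: for $j\geq1$, each $h_j''$ is rational and has only real poles.* The map $(z,\zeta)\mapsto(x,y)$ has invertible Jacobian at the points $z>0$, $\zeta=0$. The derivatives of its local inverse are rational in $(z,\zeta)$ and regular at these points. By (4.5), their restrictions to $y=0$ are rational in $x$. So

$$\partial_y^k\theta_x(x,0)=\sum_{j=1}^M\alpha_j^k\,h_j^{(k+2)}(x)$$

is rational for every $k\ge0$. For $k=0,\dots,M-1$, differentiate this $M-1-k$ times and invert the Vandermonde matrix. It follows that each $h_j^{(M+1)}$ is rational. Hence $h_j''(x)$ is a rational function plus finitely many terms $Q_r(x)\log(x-r)$, with $r\in\mathbb C$ and polynomials $Q_r$.

Fix a small $y>0$ such that the numbers $r-\alpha_jy$ are distinct, as $(j,r)$ runs over all pairs with $r$ a singular point of $h_j''$. Since $d\psi=x\,d\theta+y\,d\eta$, on this line we have

$$\frac d{dx}\log z=\sum_jh_j''(x+\alpha_jy),\qquad \frac d{dx}\log Z=\sum_j(x+\alpha_jy)\,h_j''(x+\alpha_jy). \tag{4.7}$$

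Continue both identities to a point $x_*=r-\alpha_jy$. Only the $j$th summands can be singular there.

The logarithmic derivative of a nonzero algebraic function has a Puiseux expansion $\mu/(x-x_*)+o(|x-x_*|^{-1})$ with $\mu\in\mathbb Q$. The first identity therefore shows that $h_j''$ has no logarithmic term at $r$, and has a simple pole there with rational residue $\mu\ne0$. The second shows that $\mu r$ is rational. So $r$ is rational, and in particular real.

*Step 4: the polygon is the unit square.* In (4.6) the last term is now $O(y^2)$. Implicit differentiation gives

$$\sum_j\alpha_jh_j''(x)=\theta_y(x,0)=-\frac d{dx}\log\frac{w_{01}+w_{a1}z^a}{w_{00}+w_{10}z},$$

with $z$ as in (4.5). If $a\ge2$, the numerator has a nonreal zero $z$. This produces a nonreal pole $x$, contrary to Step 3. So $a=1$. By symmetry the second neighbour of $(0,1)$ is also $(1,1)$.

*Step 5: the weights.* Let $q$ be the mass of the minimiser in (4.2) at $(1,1)$. The covariance matrix has diagonal entries $x(1-x)$ and $y(1-y)$, and off-diagonal entry $q-xy$. It is inverse to the Hessian of $G$, so

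$$(q-xy)G_{xx}+y(1-y)G_{xy}=0.$$

By Step 3, $q$ is a rational function of $(x,y)$.

Put $\rho=w_{00}w_{11}/(w_{10}w_{01})$. The form of the minimiser gives $q(1-x-y+q)=\rho(x-q)(y-q)$. If $\rho\ne1$, this is a quadratic equation for $q$ with discriminant

$$\bigl(1-(1-\rho)(x+y)\bigr)^2+4\rho(1-\rho)xy .$$

As $q$ is rational, the discriminant is the square of an affine function. The terms of degree at most one show that this function is $\pm(1-(1-\rho)(x+y))$. Then $\rho(1-\rho)=0$, a contradiction. Hence $\rho=1$. ∎

**THEOREM 4.3.** *The vertices of a polytope $P$, with positive weights $w_k$, induce a diagonally scaled flow if and only if $P$ is affinely equivalent to a product of simplices and the weights factorise as*

$$w_{(i_1,\dots,i_k)}=w^{(1)}_{i_1}\cdots w^{(k)}_{i_k},$$

*where the vertices are indexed by tuples of vertices of the factors. The induced flow is then Faybusovich's flow for (2.2) with all $b_j=1$.*

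**PROOF.** For a product with factorised weights, (2.4) is (3.2) with $b_j=1$. Two induced flows coincide, because the matrix in (4.1) is the Hessian of $G$. It remains to prove necessity.

Suppose that a flow (4.1) is induced, so that $G$ is separable. By Propositions 4.1 and 4.2, $P$ is simple and its two-dimensional faces are triangles or parallelograms.

Fix a facet $F$, and let $U$ be the set of vertices which lie in $F$ or are adjacent to a vertex of $F$. We claim that every neighbour of a vertex in $U$ belongs to $U$. This is clear for vertices of $F$. Let $u\notin F$ be adjacent to $v\in F$, and let $u'\ne v$ be a neighbour of $u$. Since $P$ is simple, the edges $uv$ and $uu'$ lie in a common two-dimensional face.

If that face is a triangle, $u'$ is adjacent to $v$. If it is a parallelogram, let $v'$ be its fourth vertex. Only one edge at $v$ leaves $F$, so $v'\in F$, and $u'$ is adjacent to $v'$. This proves the claim.

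The graph of $P$ is connected, so $U$ contains all vertices. By Proposition 4.1, every $\ell_F$ takes only the values $0$ and $1$ on the vertices. As $P$ is simple, along each edge exactly one $\ell_F$ rises from $0$ to $1$, exactly one falls from $1$ to $0$, and the others are constant. By Lemma 2.1 the $\ell_F$ form a standard product; compare the classification of simple $0/1$-polytopes in [11].

Finally, by Proposition 4.2 the mixed difference of $\log w$ vanishes on every square face. So $\log w$ is a sum of functions of the separate indices $i_1,\dots,i_k$. ∎

**REMARK.** Proposition 4.1 does not require the $v_k$ to be vertices. On a polytope which is not simple, no finite set of points and no positive weights induce a diagonally scaled flow. This applies to the doubly stochastic $n\times n$ matrices for $n\ge3$.

## 5. Further remarks and conclusions

The agreement found in [10] on the simplex extends to products of simplices and, in the two senses considered here, to nothing else. Three examples show why the hypotheses are there.

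(i) Theorem 3.3 needs a condition on $c$. On the doubly stochastic matrices, take the trace as cost and start at the barycentre. With $J$ the matrix of ones, the trajectory of (1.2) is

$$\frac{J+(e^t-1)I}{e^t+n-1},$$

which is meromorphic.

(ii) Theorem 3.3 allows arbitrary points $v_k$, and Theorem 4.3 allows arbitrary scalings. The two freedoms cannot be combined. Take $Z$ proportional to $(1+z)(1+z+\zeta)$, one of the trapezoidal examples of [9]. It has five points, one of which is not a vertex. Up to a constant,

$$G=x\log x+(2-x-y)\log(2-x-y)+y\log y+(1-y)\log(1-y)-(2-y)\log(2-y).$$

These points induce (4.1), with $\varphi(s)=s$ for the slack variables $x$, $2-x-y$ and $y$, and $\varphi(s)=s(1+s)$ for $1-y$. The trapezoid is not affinely a product of simplices.

(iii) Theorem 4.3 needs positive scalings. For the square pyramid $0\le x,y\le s\le1$ with equal weights on its vertices, $G$ is, up to a constant,

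$$x\log x+(s-x)\log(s-x)+y\log y+(s-y)\log(s-y)+(1-s)\log(1-s)-s\log s .$$

This gives (4.1) with a negative scaling for the redundant slack variable $s$. The dilated entropy used for path polytopes in [7] has negative terms of the same kind.

We leave three questions open. One is to classify the cases like (ii), for which we have shown only that $P$ must be simple. Another is whether a trajectory with generic cost can have finitely many branches when $\Lambda$ is not a lattice. The third is whether solutions of (1.1) with three or more distinct eigenvalues, to which our arguments do not apply, can reproduce (1.2) on other polytopes.
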